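# Sharp almost sure bounds and shortest certainty intervals for nonparametric estimation of divergence measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with the exact constant, the smallest almost sure error with which a divergence between positive $s$-Hölder densities in dimension $d$ can be estimated. One or both densities may be unknown. For non-integer $s<d/4$ the error is of order $(\sqrt{\log\log n}/n)^{4s/(4s+d)}$. The constant is a universal number times an explicit functional of the densities. A kernel-type estimator attains it, and no estimator improves on it outside a set of first category. This gives the shortest asymptotic 100% certainty intervals and confidence sequences. A data-driven bandwidth attains the optimal rate without knowledge of $s$, and the optimal constant for every $s\ge d/4$.

## 1. Introduction

A divergence expresses in one number how far apart two distributions are. When the distributions are seen only through samples, one wants to know how precisely this number can be located as the samples grow. The question arises in testing, in classification, and wherever a divergence is monitored while data accumulate. The usual choices, such as the Rényi, Tsallis, Kullback–Leibler and Hellinger divergences, are Csiszár divergences or smooth monotone functions of one.

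Dhaker, Ngom, Mendy and Deme [7] studied kernel plug-in estimators of the Rényi and Tsallis divergences of order $\alpha\in(0,1)$, with the second density known. Building on [3, 6, 11], they gave almost sure bounds that are uniform in the bandwidth, and proposed asymptotic 100% certainty intervals. They left open the case of two unknown densities. Their work also raises the question of how short a certainty interval can be, and which bandwidth produces the shortest one.

Orders of magnitude at a fixed sample size are well understood. Smooth integral functionals can be estimated at rate $n^{-1/2}$ when $s>d/4$, and at best at rate $n^{-4s/(4s+d)}$ when $s<d/4$ [1, 2, 19, 22, 25]. Krishnamurthy et al. [21] treat two unknown densities. In the second regime, adaptation to $s$ costs a power of $\log n$ in quadratic risk [10, 24]. Almost sure results for particular estimators are available for sufficiently smooth densities [15]. Below $d/4$, exact constants are known for quadratic estimators of quadratic functionals in white noise [9], and for the related testing problem [12]. We know of no sharp efficiency bound for a divergence in this regime, and of no determination of the best almost sure rate.

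This paper supplies both. As an example, let $f$ and $g$ be unknown, with Hölder seminorm at most $M$, and put $\gamma=4s/(4s+d)$. For non-integer $s<d/4$, the best possible almost sure value of
$$\limsup_{n\to\infty}\Big(\frac{n}{\sqrt{\log\log n}}\Big)^{\gamma}\,\big|\widehat D_n-D^T_\alpha(f,g)\big|$$
for the Tsallis divergence $D_\alpha^T$ is
$$\alpha\,4^{\gamma-1}\kappa\,M^{2-2\gamma}\left\{\int\big(f^\alpha g^{1-\alpha}\big)^{\frac{4s+d}{2s+d}}\Big(\frac1f+\frac1g\Big)^2\right\}^{\frac{2s+d}{4s+d}},\tag{1.1}$$
where $\kappa$ depends only on $s$ and $d$. It is attained with a local bandwidth proportional to $(f^\alpha g^{1-\alpha})^{1/(2s+d)}$.

Several tools are borrowed. The third-order expansion around a pilot estimator, and the truncation of its cubic term, come from [2, 19, 25]. Viewing a quadratic functional as a linear functional of second moments is due to [9]. The link between exact constants and optimal recovery goes back to [8, 20], and iterated-logarithm lower bounds in parametric problems to [14]. The new ingredients are a duality between kernels and stationary random fields with Hölder paths, a lossless reduction of the two-sample problem to a scalar one, and a prior that is least favourable at infinitely many sample sizes at once.

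Section 2 defines the divergences and the estimators. Section 3 states the results, Section 4 discusses their scope, and Section 5 contains the proofs.

## 2. Divergence Measures and Estimation

As in [21], densities live on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ and are identified with periodic functions. The unknown is a vector $z=(z_1,\dots,z_p)$ of positive densities. We observe i.i.d. vectors $Z_i=(Z_{i1},\dots,Z_{ip})$ whose coordinates are independent, with $Z_{iq}\sim z_q$. The target is
$$D(z)=\int_{\mathbb T}\Phi(x,z(x))\,dx,$$
in one of the following two cases. Primes denote derivatives in the second argument.

**(D.1)** $p=1$ and $z=f$. The functions $\Phi,\Phi',\dots,\Phi^{(4)}$ are continuous on $\mathbb T\times(0,\infty)$, and $\Phi''>0$. This covers divergences from a known positive continuous $g$, the negative entropy, and $\int f^2$. We set
$$a=\tfrac12\Phi''(x,f),\qquad v=f,\qquad\lambda=1,\qquad\mathbf e=1.$$

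**(D.2)** $p=2$, $z=(f,g)$ and $\Phi=g\,\phi(f/g)$, where $\phi\in C^4(0,\infty)$ and $\phi''>0$. We set
$$a=\frac{(f+g)^2}{2g^3}\,\phi''(f/g),\qquad v=\frac{fg}{f+g},\qquad\lambda=\frac{(g,-f)}{f+g},\qquad\mathbf e=(1,-1).$$

In both cases a direct computation gives
$$\tfrac12\Phi''[u,u]=a\,(\lambda\cdot u)^2,\qquad\sum_q|\lambda_q|=\lambda\cdot\mathbf e=1,\qquad\sum_q\lambda_q^2z_q=v=\Big(\sum_q\frac1{z_q}\Big)^{-1}.\tag{2.1}$$
These identities are what make the upper and lower bounds meet for two samples.

The Tsallis divergence $D^T_\alpha$, for $\alpha>0$ and $\alpha\neq1$, corresponds to $\phi(t)=(t^\alpha-1)/(\alpha-1)$. The Kullback–Leibler divergence corresponds to $\phi(t)=t\log t$. The Rényi divergence is $D^R_\alpha=(\alpha-1)^{-1}\log\{1+(\alpha-1)D^T_\alpha\}$.

Write $s=m+\beta$, with $m$ an integer and $0<\beta\le1$, and let
$$[u]_s=\max_{|\nu|=m}\ \sup_{x\ne x'}\frac{|\partial^\nu u(x)-\partial^\nu u(x')|}{|x-x'|^\beta},\qquad[z]_s=\max_q\,[z_q]_s.$$
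Let $\Sigma(s,M)$ be the set of vectors of positive densities with $[z]_s\le M$, equipped with the supremum norm. It is an open subset of a compact metric space, hence a Baire space. A property holds for *typical* $z$ if it holds on a dense $G_\delta$ subset. We also write $\Sigma_B(s)=\{z\in\Sigma(s,B):\min_q\inf z_q\ge1/B\}$.

The sequence $\ell=\ell_n$ satisfies $\ell\to\infty$ and $\ell=o(\log n)$. It is arbitrary in the lemmas and in Corollary 3, and equals $\log\log n$ elsewhere. For $s\le d/4$ put
$$\gamma=\frac{4s}{4s+d},\qquad h_n=\Big(\frac{\sqrt\ell}{n}\Big)^{2/(4s+d)},\qquad r_n=\Big(\frac{\sqrt\ell}n\Big)^\gamma=h_n^{2s}=\frac{\sqrt\ell}{n\,h_n^{d/2}}.$$

We write $K^h=h^{-d}K(\cdot/h)$ and use kernels with the following properties.

**(K.1)** $K$ is even, continuous and compactly supported.

**(K.2)** $K*P=P$ for every polynomial $P$ of degree at most $d$.

By Taylor's formula, $\|u-K^h*u\|_\infty\le C[u]_sh^s$ for $s\le d/4$. Fix an even probability density $\varphi\in C_c^\infty(\mathbb R^d)$, and define $K_0$ through its Fourier transform by $1-\mathcal FK_0=(1-(\mathcal F\varphi)^2)^d$. Then $K_0$ is smooth, satisfies (K.1–2), and has $0\le\mathcal FK_0\le1$.

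The estimator depends on $s\le d/4$, on two kernels $K_1,K_2$ satisfying (K.1–2), and on a *profile* $b(x,y)$. A profile is a positive continuous function of $x\in\mathbb T$ and of a vector $y$ of positive continuous functions. We regard vectors of functions as measures on $\mathbb T\times\{1,\dots,p\}$ and set $\delta_i=\sum_q\delta_{(Z_{iq},q)}$, so that $\mathrm E\delta_i=z$.

*First step.* Let $n_0=\lfloor n/\log n\rfloor$ and $N=n-n_0$. Let $h_0=2^{-j_0}$ be the largest power of two not exceeding $n^{-1/(2s+d)}$. The pilot estimator is
$$\hat z=K_0^{h_0}*\frac1{n_0}\sum_{i\le n_0}\delta_i.$$
If $\hat z$ is not positive, the estimator is set to $0$. Otherwise, hats denote quantities evaluated at $\hat z$, and the local bandwidth is $h(x)=h_n\,b(x,\hat z)$.

*Second step.* For a vector of functions $y$, define
$$Q_x(y)=\prod_{i=1,2}\hat\lambda(x)\cdot\big(y-K_i^{h(x)}*y\big)(x),$$
$$u_{j_0}(y)=K_0^{h_0}*y-\hat z,\qquad u_j(y)=\big(K_0^{2^{-j}}-K_0^{2^{1-j}}\big)*y\quad(j>j_0).$$
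Define the real number $j^*$ by $2^{dj^*}=h_n^{-2d}n^{1/4}$, and put
$$\begin{aligned}\Psi(y)={}&D(\hat z)+\int\widehat\Phi'\cdot(y-\hat z)+\int\hat a\,\big\{(\hat\lambda\cdot(y-\hat z))^2-Q_x(y)\big\}\,dx\\&+\frac16\sum_{j_1+j_2+j_3\le j^*}\int\widehat\Phi'''[u_{j_1}(y),u_{j_2}(y),u_{j_3}(y)].\end{aligned}$$
The unsmoothed square $(\hat\lambda\cdot y)^2$ cancels inside the braces. Hence $\Psi(y)=\sum_{j=0}^3\int F_j\,dy^{\otimes j}$ with bounded symmetric kernels $F_j$.

*Third step.* We estimate $\Psi(z)$ without bias by
$$\widehat\Psi_n=\sum_{j=0}^3\frac{(N-j)!}{N!}\sum\int F_j\,d\delta_{i_1}\cdots d\delta_{i_j},\tag{2.2}$$
where the inner sum runs over distinct indices in $(n_0,n]$.

## 3. Main Results

We begin with the constants. Call a stationary random field $\xi$ on $\mathbb R^d$ *admissible* if, almost surely, $[\xi]_s\le1$ and $\|\xi\|_\infty$ is at most some nonrandom number. Put $\Gamma_\xi(x)=\mathrm E\,\xi(0)\xi(x)$ and
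$$\kappa=\kappa(s,d)=\sup\big\{\Delta(0):\ \Delta=\Gamma_{\xi_1}-\Gamma_{\xi_0},\ \ \xi_0,\xi_1\text{ admissible},\ \ \|\Delta\|_{L^2(\mathbb R^d)}\le1\big\}.$$
Define
$$J(z)=\int(av^2)^{\frac{4s+d}{2s+d}}v^{-2},\qquad W(z,M)=4^\gamma M^{2-2\gamma}J(z)^{1-\gamma/2},\qquad\zeta(z,M)=\tfrac12\kappa\,W(z,M).$$
The optimal profile will be
$$b(x,z)=\Big(\frac{16}{M^4J(z)}\Big)^{\frac1{4s+d}}\big(a(x)v(x)^2\big)^{\frac1{2s+d}}.\tag{3.1}$$
Substitution shows that it satisfies
$$M^2\int ab^{2s}=W,\qquad4\Big(\int a^2v^2b^{-d}\Big)^{1/2}=W,\qquad M^4\int v^{-2}b^{4s+d}=16.\tag{3.2}$$
Finally, let $\chi_i=\int\Phi'(x,z(x))\,d(\delta_i-z)$ be the influence function, and put
$$\sigma^2(z)=\mathrm E\chi_1^2,\qquad S_n=\frac1N\sum_{n_0<i\le n}\chi_i,\qquad K=K_1+K_2-K_1*K_2.$$

The first lemma describes the random part of the error.

**Lemma 1.** *Fix $B$, the kernels and the profile. There is $c>0$ such that the following holds for large $n$, uniformly in $s\in[1/B,d/4]$ and $z\in\Sigma_B(s)$. The event $\Omega_n=\{\|\hat z-z\|_\infty\le h_0^s\log^2n\}$ has probability at least $1-1/n$. On $\Omega_n$, conditionally on the first $n_0$ observations,*
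$$\widehat\Psi_n-D(z)=S_n+U_n-\int\hat a\,Q_x(z)\,dx+R_n,\qquad\mathrm ER_n^2\le n^{-c}r_n^2.$$
*Here $U_n$ is centred,*
$$\operatorname{Var}U_n=(2+o(1))\,\frac{r_n^2}\ell\,\|K\|_2^2\int a^2v^2b^{-d},$$
*and the distribution function of $U_n/\sqrt{\operatorname{Var}U_n}$ is uniformly within $n^{-c}$ of the standard normal one. The conclusions are also uniform over profiles that depend continuously on a parameter in a compact set.*

The second lemma provides kernels that balance the variance optimally against the range of the bias.

**Lemma 2.** *Let $s<d/4$ be non-integer. Then $0<\kappa<\infty$. For every $\varepsilon>0$ there are kernels $K_1,K_2$ satisfying (K.1–2), and numbers $c_0,\omega$ with $|c_0|\le\omega$, such that $2\omega+\|K\|_2\le(1+\varepsilon)\kappa$ and*
$$\limsup_{L\to\infty}\ \sup_{[\xi]_s\le1}\Big|L^{-d}\int_{[0,L]^d}(\xi-K_1*\xi)(\xi-K_2*\xi)-c_0\Big|\le\omega.\tag{3.3}$$

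All proofs are given in Section 5. Together, the two lemmas yield the upper bound.

**Theorem 1.** *Let $s<d/4$ be non-integer. There are statistics $\widehat D_n$ and $\hat\zeta_n>0$, depending only on $s$, $\Phi$ and the data, such that for every $z\in\bigcup_M\Sigma(s,M)$, with probability one,*
$$\hat\zeta_n\to\zeta(z,[z]_s)\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{|\widehat D_n-D(z)|}{\hat\zeta_n\,r_n}\le1.$$

Neither the Hölder radius nor a lower bound on the densities needs to be known. The next theorem shows that no estimator does better.

**Theorem 2.** *Let $T_n=T_n(Z_1,\dots,Z_n)$ be any sequence of estimators, and let $M>0$.*

*(i) If $s<d/4$ is not an integer, then for typical $z\in\Sigma(s,M)$,*
$$\limsup_{n\to\infty}\Big(\frac n{\sqrt{\log\log n}}\Big)^\gamma|T_n-D(z)|\ge\zeta(z,M)\quad\text{a.s.}$$

*(ii) If $s\ge d/4$, then for typical $z\in\Sigma(s,M)$,*
$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\ |T_n-D(z)|\ge\sigma(z)\quad\text{a.s.}$$

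In particular, $\widehat D_n$ gives equality in (i) for typical $z$, and the fixed-sample minimax rate $n^{-\gamma}$ cannot be attained almost surely over the class. We now let the data choose the bandwidth.

**Theorem 3.** *There is an estimator $\widetilde D_n$, depending only on $\Phi$ and the data, such that for all $s,M>0$ and all $z\in\Sigma(s,M)$, with probability one,*
$$|\widetilde D_n-D(z)|=O\Big(\big(\sqrt{\log\log n}/n\big)^{4s/(4s+d)}\Big)\qquad\text{if }s<d/4,$$
$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\ |\widetilde D_n-D(z)|=\sigma(z)\qquad\text{if }s\ge d/4.$$

Thus the logarithmic price of adaptation found in [10, 24] does not arise for almost sure rates. That adaptation can be cheaper in probability than in risk was seen in other problems in [4, 26].

**Corollary 1.** *For the Tsallis divergence with both densities unknown, $\zeta$ equals (1.1). If $g$ is known, the term $1/g$ in (1.1) is omitted. The value $\alpha=1$ gives the constant for the Kullback–Leibler divergence. Theorems 1–3 also hold for $D^R_\alpha$, with the Tsallis constants $\zeta$ and $\sigma$ divided by $\int f^\alpha g^{1-\alpha}$.*

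We turn to certainty intervals, and to confidence sequences in the sense of [5].

**Corollary 2.** *Let $s<d/4$ be non-integer, and let $M>0$.*

*(i) For every $\varepsilon>0$ and $z\in\Sigma(s,M)$, almost surely, the intervals $[\widehat D_n\pm(1+\varepsilon)\hat\zeta_nr_n]$ contain $D(z)$ for all large $n$.*

*(ii) Given $B$ and $\delta>0$, there are intervals $I_n$ such that, for all $z\in\Sigma(s,M)\cap\Sigma_B(s)$,*
$$\mathrm P\big(D(z)\in I_n\text{ for all }n\big)\ge1-\delta\qquad\text{and}\qquad|I_n|/(2r_n)\to\zeta(z,M)\quad\text{a.s.}$$

*(iii) Let $I_n$ be any data-based intervals. For typical $z\in\Sigma(s,M)$, almost surely on the event that $D(z)\in I_n$ for all large $n$, one has $\limsup|I_n|/(2r_n)\ge\zeta(z,M)$.*

The same constant governs intervals at a single sample size whose level tends to 100%.

**Corollary 3.** *Let $s<d/4$ be non-integer. Let $\delta_n\to0$ with $\ell=\log(1/\delta_n)=o(\log n)$, and fix $M,B,\varepsilon>0$. Some estimator satisfies, for large $n$,*
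$$\sup_{z\in\Sigma(s,M)\cap\Sigma_B(s)}\mathrm P\big(|T_n-D(z)|>(1+\varepsilon)\zeta(z,M)r_n\big)\le\delta_n.$$
*For every nonempty open $O\subset\Sigma(s,M)$ and all large $n$, every estimator satisfies*
$$\sup_{z\in O}\mathrm P\big(|T_n-D(z)|>(1-\varepsilon)\zeta(z,M)r_n\big)>\delta_n.$$

## 4. Concluding remarks and future works

Below smoothness $d/4$, the functional $\zeta$ plays the role that the efficient standard deviation $\sigma$ plays above it. We have no closed form for the universal factor $\kappa$, and the kernels of Lemma 2 come from a minimax argument. For $s<1$, every $\Delta$ in the definition of $\kappa$ satisfies $\Delta(x)\ge\Delta(0)-|x|^{2s}/2$. This gives the explicit bound $\int(\kappa-|x|^{2s}/2)_+^2\,dx\le1$.

Integers must be excluded from Theorem 2(i). For integer $s$, the densities have square-integrable derivatives of order $s$, so Parseval's identity gives $\|z-K_0^h*z\|_2=o(h^s)$. Take $K_1=K_2=K_0$ and a constant profile $b$ in the proof of Theorem 1. The bias is then $o(r_n)$, and the upper limit is at most $2\|K\|_2\|av\|_2\,b^{-d/2}$, which can be made arbitrarily small.

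Our results assume positive periodic densities. In case (D.2) they use equal sample sizes and a common Hölder radius, and the general case should call for matrix-valued kernels. We also leave open the best constant attainable when $s<d/4$ is unknown.

## 5. Proofs of main results

The positive constants $c,C$ may change from line to line and do not depend on $n$. The notation $\tilde O$ hides powers of $\log n$. We put $k=h_n^{-d}$, so that $k/n^2=r_n^2/\ell$. For large $n$ we have $k\le n^2$ and $r_n\ge n^{-1/2}$.

### Proof of Lemma 1

The pilot has bias $O(h_0^s)$ and pointwise variance $O(h_0^{2s}\log n)$. Bernstein's inequality on a grid of polynomial size gives the bound on $\mathrm P(\Omega_n)$.

We now condition on a pilot sample in $\Omega_n$. All the vectors $z$ considered lie in one compact set of positive continuous functions. Therefore $a,\lambda,b$ are equicontinuous, and $\hat a,\hat\lambda,\hat b$ converge to them uniformly.

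*The mean.* We have $z-\hat z=\sum_ju_j(z)$ and $\|u_j(z)\|_\infty=\tilde O(2^{-js})$. The remainder of the third-order Taylor expansion of $D$ at $\hat z$ is $\tilde O(n^{-4s/(2s+d)})$. The cubic terms omitted from $\Psi$ total $\tilde O(2^{-sj^*})=\tilde O(r_nn^{-s/(4d)})$. Hence
$$\Psi(z)=D(z)-\int\hat a\,Q_x(z)\,dx+O(n^{-c}r_n).$$

*Hoeffding's decomposition.* Write $\Psi(z+w)=\Psi(z)+\sum_{j=1}^3\int H_j\,dw^{\otimes j}$ with $H_j$ symmetric. Substituting $\delta_i=z+(\delta_i-z)$ in (2.2) gives
$$\widehat\Psi_n=\Psi(z)+\sum_{j=1}^3\mathcal U_j(H_j),$$
where $\mathcal U_j(H)$ is the average of $\int H\,d(\delta_{i_1}-z)\cdots d(\delta_{i_j}-z)$ over distinct indices. Terms with different index sets are orthogonal, so
$$\mathrm E\,\mathcal U_j(H)^2\le Cn^{-j}\|H\|_2^2.\tag{5.1}$$

Each factor of $Q_x(z)$ is $O(h_n^s)$, and $z-\hat z$ and the $u_j(z)$ are $\tilde O(h_0^s)$. Hence $\|H_1-\Phi'(\cdot,z)\|_\infty\le n^{-c}$. By (5.1), $\mathcal U_1(H_1)-S_n$ may be put into $R_n$.

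Next consider a cubic term with $j_1\le j_2\le j_3$. There are $\tilde O(1)$ of them. Its contribution to $H_3$ is bounded by $C2^{d(j_1+j_2)}$ and is supported on a set of measure at most $C2^{-d(j_1+j_2)}$. Since $j_1+j_2\le2j^*/3$,
$$\mathrm E\,\mathcal U_3(H_3)^2=\tilde O\big(n^{-3}k^{4/3}n^{1/6}\big)=\tilde O\big(n^{-1/6}k/n^2\big).$$
Its contributions to $H_2$ arise by evaluating one of the three factors at $z$. That factor is $\tilde O(h_0^s)$. The smaller of the two remaining indices is at most $(j^*-j_0)/2$. Also $2^{d(j^*-j_0)/2}\le k$, because $h_0^d\le n^{-2/3}$. These contributions therefore have squared $L^2$ norm $\tilde O(h_0^{2s}k)$. By (5.1), all these terms may be put into $R_n$.

*The main term.* What remains is $U_n=\mathcal U_2(F)$, where $F$ is the symmetric kernel of the quadratic form $w\mapsto\int\hat a\{(\hat\lambda\cdot w)^2-Q_x(w)\}dx$. It vanishes when $|x-x'|>Ch_n$. By (K.1) and equicontinuity,
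$$F\big((x,q),(x',q')\big)=(a\lambda_q\lambda_{q'})(x)\,K^{h_nb(x,z)}(x-x')+o(k)$$
uniformly. Put $H(Z_1,Z_2)=\int F\,d(\delta_1-z)\,d(\delta_2-z)$. The integral of $|F|$ in one variable is bounded, so (2.1) gives
$$\mathrm EH^2=\int F^2dz^{\otimes2}+O(1)=(1+o(1))\,k\,\|K\|_2^2\int a^2v^2b^{-d}.$$
The variance formula follows from $\operatorname{Var}U_n=2\,\mathrm EH^2/(N(N-1))$.

For the normal approximation we use the martingale representation of [17] and the following theorem of Heyde and Brown [18]. Let $Y_j$ be martingale differences, with $V=\sum_j\mathrm E(Y_j^2\mid\text{past})$ and $\varsigma^2=\mathrm EV$. Then the Kolmogorov distance from $\sum_jY_j/\varsigma$ to the standard normal law is at most
$$C\Big\{\varsigma^{-4}\Big(\sum_j\mathrm EY_j^4+\operatorname{Var}V\Big)\Big\}^{1/5}.$$

Relabel the observations $1,\dots,N$ and take $Y_j=\sum_{i<j}H(Z_i,Z_j)$, so that $\varsigma^2\asymp n^2k$. We have $|H|\le C(1+k\mathbf 1_A)$, where $A$ is the event that some coordinate of the first argument is within $Ch_n$ of some coordinate of the second. Given either argument, $A$ has probability at most $C/k$. The kernel $\bar H(t,t')=\mathrm E\,H(t,Z_1)H(t',Z_1)$ satisfies a bound of the same form and is centred in each argument. Consequently
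$$\sum_j\mathrm EY_j^4\le n^2\,\mathrm EH^4+3n^3\,\mathrm E\bar H(Z_1,Z_1)^2\le C(n^2k^3+n^3k^2).$$
Moreover,
$$V=\sum_i(N-i)\bar H(Z_i,Z_i)+2\sum_{i<i'}(N-i')\bar H(Z_i,Z_{i'}),$$
so $\operatorname{Var}V\le C(n^3k^2+n^4k)$. The Kolmogorov distance is thus at most $C(k/n^2+1/n+1/k)^{1/5}\le n^{-c}$. ∎

### Proof of Lemma 2

*The constant is positive and finite.* Place small smooth bumps with independent signs on a uniformly shifted lattice. This gives an admissible field with compactly supported covariance. Taking $\xi_0=0$ shows that $\kappa>0$.

For every admissible field,
$$\Gamma_\xi(0)-\int(2K_0-K_0*K_0)\,\Gamma_\xi=\mathrm E\,(\xi-K_0*\xi)(0)^2\in[0,C].$$
Hence $\kappa\le C+\|2K_0-K_0*K_0\|_2$.

*A filter that almost preserves the seminorm.* Fix $\varepsilon'>0$. Let $[\xi]_s\le1$ and $w=\partial^\nu\xi$ with $|\nu|=m$. For $R>0$,
$$\|w-K_0^R*w\|_\infty\le CR^\beta,\qquad\|\nabla(K_0^R*w)\|_\infty\le CR^{\beta-1}.$$
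An increment of $w-K_0^R*w$ over distance $t$ is therefore at most
$$t^\beta\big(1+C\min\{(R/t)^\beta,(t/R)^{1-\beta}\}\big).$$
Because $0<\beta<1$, the sum of these minima over all dyadic $R$ is bounded uniformly in $t$. Put $G=I^{-1}\sum_{j=I+1}^{2I}K_0^{2^j}$. For $I$ large enough and some finite $R_0$, we obtain
$$[\xi-G*\xi]_s\le1+\varepsilon',\qquad\|\xi-G*\xi\|_\infty\le R_0,\qquad\|G\|_2\le\varepsilon',\qquad0\le\mathcal FG\le1.$$

*Duality.* The set $\mathcal X=\{\eta:[\eta]_s\le1+\varepsilon',\ \|\eta\|_\infty\le R_0\}$ is compact and metrizable under locally uniform convergence. The translation-invariant probability laws on $\mathcal X$ therefore form a weakly compact convex set. For a pair $\pi$ of such laws, let $\Delta$ be the difference of their functions $\Gamma$. It is even. For even $A\in C_c(\mathbb R^d)$ put
$$\mathcal L(\pi,A)=\Delta(0)-\int A\Delta+\|A\|_2.$$
This function is continuous and affine in $\pi$, which ranges over a compact convex set, and it is convex in $A$. Under these hypotheses Fan's minimax theorem [13] gives $\inf_A\max_\pi\mathcal L=\max_\pi\inf_A\mathcal L$.

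The inner infimum on the right equals $\Delta(0)$ if $\|\Delta\|_2\le1$, and $-\infty$ otherwise. Dividing the fields by $1+\varepsilon'$ makes them admissible, so the common value is at most $(1+\varepsilon')^2\kappa$. Choose $A$ within $\varepsilon'$ of the infimum. Let $[c_0-\omega,c_0+\omega]$ be the range of $\mathrm E\,\eta(0)(\eta-A*\eta)(0)$ over invariant laws. This interval contains $0$, and
$$2\omega+\|A\|_2\le(1+\varepsilon')^2\kappa+\varepsilon'.$$

*The kernels.* Take $K_1=G$ and $K_2=G+A-A*G$. They satisfy (K.1–2). Since $\mathcal FK=\mathcal FG\,(2-\mathcal FG)+(1-\mathcal FG)^2\mathcal FA$, we have $\|K\|_2\le2\varepsilon'+\|A\|_2$. For small $\varepsilon'$ this gives $2\omega+\|K\|_2\le(1+\varepsilon)\kappa$.

The integrand in (3.3) equals $\eta(\eta-A*\eta)$ with $\eta=\xi-G*\xi\in\mathcal X$. Suppose that (3.3) fails along some $L_j\to\infty$ and $\eta_j\in\mathcal X$. Translate $\eta_j$ by a uniform point of $[0,L_j]^d$. The resulting laws have a weak limit point, which is translation invariant. Under this law, $\mathrm E\,\eta(0)(\eta-A*\eta)(0)$ lies outside $[c_0-\omega,c_0+\omega]$, a contradiction. ∎

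### Proof of Theorem 1

Fix $\varepsilon$, $B$ and $M\in[1/B,B]$. Use the kernels of Lemma 2 and the profile (3.1), and put
$$D_n^*=\widehat\Psi_n+c_0\,W(\hat z,M)\,r_n.$$
Let $z\in\Sigma_B(s)$, and write $\theta=\max(1,[z]_s/M)$ and $W=W(z,M)$.

We first bound the bias on $\Omega_n$. Partition $\mathbb T$ into cubes of side of order $\sqrt{h_n}$. On each cube, replace $\hat a,\hat\lambda,\hat b$ by the values of $a,\lambda,b$ at its lower corner $x_0$. This changes $\hat aQ_x(z)$ by $o(r_n)$ uniformly. Indeed, if $h\asymp h_n$ and $h'/h\to1$, then (K.1–2) give
$$|(K_i^h-K_i^{h'})*z|\le C\int|K_i^h-K_i^{h'}|(t)\,|t|^s\,dt=o(h_n^s).$$
With $h=h_nb(x_0,z)$, the function
$$\xi(t)=\frac{\lambda(x_0)\cdot z(x_0+ht)}{\theta Mh^s}$$
has $[\xi]_s\le1$, because $\sum_q|\lambda_q|=1$. Apply (3.3) on each cube and sum, using the first identity in (3.2). This gives
$$\Big|\int\hat a\,Q_x(z)\,dx-c_0\theta^2Wr_n\Big|\le(\omega+o(1))\,\theta^2Wr_n.$$
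As $|c_0|\le\omega$, it follows that
$$\Big|\int\hat a\,Q_x(z)\,dx-c_0W(\hat z,M)r_n\Big|\le\big((2\theta^2-1)\omega+o(1)\big)Wr_n.$$

By Lemma 1 and the second identity in (3.2),
$$\sqrt{2\ell\operatorname{Var}U_n}=(\tfrac12+o(1))\|K\|_2Wr_n.$$
Hence $|U_n|\le\frac12(1+\varepsilon)\|K\|_2Wr_n$, except with probability at most $e^{-(1+2\varepsilon)\ell}+2n^{-c}$. Since $\gamma<1/2$, Chebyshev's inequality gives $|S_n|+|R_n|\le n^{-c}r_n$, except with probability $n^{-c}$. Now use $2\omega+\|K\|_2\le(1+\varepsilon)\kappa$ and $\ell=o(\log n)$. For large $n$, uniformly in $z\in\Sigma_B(s)$,
$$\mathrm P\Big(\Omega_n^c\ \text{ or }\ |D_n^*-D(z)|>(1+\varepsilon)^3(2\theta^2-1)\,\zeta(\hat z,M)\,r_n\Big)\le e^{-(1+\varepsilon)\ell}.\tag{5.2}$$

The argument was conditional on the pilot sample and uniform in $M$. So (5.2) remains true when $M$ is a function of that sample with values in $[1/B,B]$. We take
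$$\widehat M=\Big[\varphi^{1/\log n}*\frac1{n_0}\sum_{i\le n_0}\delta_i\Big]_s,$$
truncated to this interval. Before truncation, $\widehat M\to[z]_s$ almost surely. Indeed, $[\varphi^h*z]_s\to[z]_s$ as $h\to0$. By Hoeffding's inequality on a grid, the random part has derivatives up to order $m+1$ that are almost surely $\tilde O(n^{-1/2})$.

Now let $n_i=\lceil\exp(i/\log i)\rceil$ for $i\ge3$. Then $n_{i+1}/n_i\to1$, and $\sum_i(\log n_i)^{-1-\varepsilon}<\infty$ for every $\varepsilon>0$. Choose $i_1<i_2<\cdots$ so that (5.2), with $\varepsilon=1/j$ and $B=j$, holds at all $n_i$ with $i\ge i_j$, and so that
$$\sum_{i\ge i_j}(\log n_i)^{-1-1/j}\le2^{-j}.\tag{5.3}$$
For $n_i\le n<n_{i+1}$ and $i_j\le i<i_{j+1}$, set $\widehat D_n=D^*_{n_i}$ and $\hat\zeta_n=\zeta(\hat z,\widehat M)$, both computed at sample size $n_i$ with these values of $\varepsilon$ and $B$. Where these are undefined, use $\widehat D_n=0$ and $\hat\zeta_n=1$.

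A given $z$ belongs to $\Sigma_j(s)$ for all large $j$. Almost surely, $\theta\to1$ and $\hat z\to z$ along $(n_i)$. The theorem follows from (5.2), (5.3) and the Borel–Cantelli lemma. ∎

### Proof of Theorem 2

In case (i) write $\rho_n=r_n$ and $\zeta_*(z)=\zeta(z,M)$. In case (ii) write $\rho_n=\sqrt{2\ell/n}$ and $\zeta_*(z)=\sigma(z)$. In both cases $\zeta_*$ is continuous. We first construct the perturbations for one sample size.

**Lemma 3.** *Let $z^0$ be a smooth vector of positive densities with $[z^0]_s<M$ and $\zeta_*(z^0)>0$, and let $0<\varepsilon<1/8$. For every sufficiently small neighbourhood $V$ of $z^0$ and all large $n$, there are random vectors of functions $w_{n,0},w_{n,1}$, with components of integral zero, such that the following hold uniformly over vectors of densities $y\in V$.*

*(a) The means $\mu_{n,\tau}(y)=\mathrm E\,D(y+w_{n,\tau})$ satisfy*
$$\mu_{n,1}(y)-\mu_{n,0}(y)\ge2(1-4\varepsilon)\zeta_*(z^0)\rho_n,\qquad|\mu_{n,\tau}(y)-D(y)|\le C\rho_n.$$
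*Moreover $\operatorname{Var}D(y+w_{n,\tau})\le n^{-c}\rho_n^2$.*

*(b) Let $P_\tau$ be the law of $n$ observations from $y+w_{n,\tau}$, averaged over $w_{n,\tau}$. Then $\int\min(dP_0,dP_1)\ge e^{-(1-\varepsilon)\ell}$.*

*(c) If the first $n'\le n$ observations are drawn from $y$ instead, $P_\tau$ changes in total variation by at most $C\sqrt{\ell n'/n}+Ce^{-cn'}$.*

*(d) Always $z^0+w_{n,\tau}\in\Sigma(s,M)\cap V$. If $\ell=\log\log n$, and if $n_1$ and all ratios $n_{i+1}/n_i$ are large enough, the same holds for $z^0+\sum_iw_{n_i,\tau_i}$ and its partial sums.*

*Proof in case (i).* The quantities $a,v,b,W$ are evaluated at $z^0$ unless they carry the subscript $y$.

*One block.* Take admissible fields $\xi_0,\xi_1$ with $\|\Delta\|_2\le1$ and $\Delta(0)>(1-\varepsilon/2)\kappa$. Convolution with $\varphi^h$ for small $h$ preserves these properties. So we may assume that the derivatives of each order are bounded by constants.

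Choose $\vartheta\in C_c^\infty((0,1)^d)$ with $0\le\vartheta\le1$ and $\int\vartheta^2>1-\varepsilon/2$, and let $\vartheta_L=\vartheta(\cdot/L)$. With an independent fair sign, define
$$\eta_\tau=\pm\,\vartheta_L\Big(\xi_\tau-\frac{\int\vartheta_L\xi_\tau}{\int\vartheta_L}\Big),\qquad\Lambda(x,x')=\mathrm E\,\eta_1(x)\eta_1(x')-\mathrm E\,\eta_0(x)\eta_0(x').$$
Then $\int\eta_\tau=0$, and Leibniz's rule gives $[\eta_\tau]_s\le1+O(L^{-\beta})$.

On $L^2([0,L]^d)$, the operator with kernel $\Delta(x-x')$ has norm at most $\int_{[-L,L]^d}|\Delta|$. This is $o(L^{d/2})$, because $\Delta\in L^2$. The centring in $\eta_\tau$ subtracts an operator of rank one and norm at most one. Hence $\Lambda$ differs from $\vartheta_L(x)\vartheta_L(x')\Delta(x-x')$ by a kernel of rank at most two and norm $o(L^{d/2})$. Fix $L$ large and multiply $\eta_\tau$ by a constant close to $1$. We obtain
$$[\eta_\tau]_s\le1,\qquad\int\Lambda(x,x)\,dx\ge(1-\varepsilon)\kappa L^d,\qquad\iint\Lambda^2\le L^d.\tag{5.4}$$
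The support of $\eta_\tau$ is at distance of order $L$ from the boundary of the cube, and its derivatives are bounded uniformly in $L$. So we may also assume
$$|\partial^\nu\eta_\tau(x)|\le\tfrac12\operatorname{dist}(x,\partial[0,L]^d)^\beta,\qquad|\nu|=m.\tag{5.5}$$

*The perturbation.* Cut $\mathbb T$ into cubes of side of order $\sqrt{h_n}$, and subdivide each of them evenly. In this way we can tile $\mathbb T$ by cells $A=x_A+[0,Lh_A)^d$ with $h_A=(1+o(1))h_nb(x)$ uniformly for $x\in A$. There are $O(k)$ cells. With independent copies $\eta_A$ of $\eta_\tau$, put
$$\psi=(1-\varepsilon)M\sum_Ah_A^s\,\eta_A\big((\cdot-x_A)/h_A\big),\qquad w_{n,\tau}=\mathbf e\,\psi.$$
Then $\mathrm E\psi=0$ and $\|\psi\|_\infty\le Ch_n^s$. Using (5.4) within a cell and (5.5) across cells, we get $[\psi]_s\le(1-\varepsilon)M$.

*Proof of (d).* Let $M_1=\max\{(1-\varepsilon)M,[z^0]_s\}<M$. For $|\nu|=m$, an increment of $\partial^\nu\psi$ over distance $t$ is at most
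$$t^\beta\min\{M_1,\ C(t/h_n)^{1-\beta},\ C(h_n/t)^\beta\}.$$
The components of $z^0$ satisfy the same bound with scale $1$ in place of $h_n$. Use the first entry of the minimum for the scale closest to $t$ in ratio, and the other two entries for the remaining scales. If the scales are sufficiently separated, the latter contribute at most $(M-M_1)t^\beta$ in total. The sum of the supremum norms of the perturbations is as small as we wish. This proves (d).

*Proof of (a).* The difference $D(y+\mathbf e\psi)-D(y)$ is a sum of $O(k)$ independent cell terms, each $O(h_n^s/k)$. Its variance is $O(h_n^{2s+d})\le n^{-c}r_n^2$. Since $\mathrm E\psi=0$ and $\lambda\cdot\mathbf e=1$, its mean is $\int a_y\,\mathrm E\psi^2+O(h_n^{3s})$, which is $O(r_n)$. By (5.4) and (3.2),
$$\mu_{n,1}(y)-\mu_{n,0}(y)\ge\big\{(1-\varepsilon)^3\kappa W-C\|a_y-a\|_\infty-o(1)\big\}r_n.$$
As $\kappa W=2\zeta_*(z^0)$, this proves (a) for small $V$.

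*Proof of (b).* Replace the sample by a Poisson process of intensity $(1+\varepsilon)n(y+\mathbf e\psi)$. The original sample can be extracted from this process except with probability $Ce^{-cn}$. So it suffices to prove the lower bound $2e^{-(1-\varepsilon)\ell}$ in the Poisson experiment, where the cells are independent.

Take the process of intensity $(1+\varepsilon)ny$ as reference, with expectation $\mathrm E_y$. Since $\int_A\psi=0$, the likelihood ratio in cell $A$ is
$$p_\tau=\mathrm E_\psi\prod_{(x,q)}\Big(1+\frac{\mathbf e_q\psi(x)}{y_q(x)}\Big).$$
The product is over the $N_A$ points in the cell. The variable $N_A$ is Poisson with mean of order $n/k$, and $n/k\to0$ because $s<d/4$. The terms linear in $\psi$ have mean zero. Hence, for large $n$,
$$2^{-N_A}\le p_\tau\le2^{N_A},\qquad|p_\tau-1|+|\log p_\tau|\le Ch_n^{2s}\,4^{N_A}\,\mathbf 1\{N_A\ge2\}.\tag{5.6}$$
We will use repeatedly that $k\cdot h_n^{4s}(n/k)^2=\ell$.

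Let $\Lambda_A$ be the difference of the two covariances of $\psi$ on $A$. By (5.4), $\iint\Lambda_A^2\le(1-\varepsilon)^4M^4h_A^{4s+d}|A|$. The last identity in (2.1) gives
$$\mathrm E_y\big[(p_1-p_0)^2;\,N_A=2\big]\le\frac{(1+\varepsilon)^2n^2}2\iint\frac{\Lambda_A(x,x')^2}{v_y(x)\,v_y(x')}\,dx\,dx'.$$
Put $\varrho_A=\mathrm E_y\sqrt{p_0p_1}=1-\frac12\mathrm E_y(\sqrt{p_1}-\sqrt{p_0})^2$. On $\{N_A=2\}$ we have $\frac12(\sqrt{p_1}-\sqrt{p_0})^2=(\frac18+o(1))(p_1-p_0)^2$. By (5.6), the events $\{N_A\ge3\}$ contribute $o(\ell)$ after summation over the cells. The third identity in (3.2) now yields
$$\sum_A(1-\varrho_A)\le\big\{(1+\varepsilon)^2(1-\varepsilon)^4\,\|v/v_y\|_\infty^2+o(1)\big\}\,\ell.$$
Also $\max_A(1-\varrho_A)\to0$. So $\prod_A\varrho_A\ge e^{-(1-\varepsilon)^2\ell}$ for small $V$ and large $n$.

Let $X_A=\log(p_1/p_0)$, and let $\tilde{\mathrm E}$ refer to the product law with cell densities $\sqrt{p_0p_1}/\varrho_A$. By Jensen's inequality,
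$$\int\min(dP_0,dP_1)=\Big(\prod_A\varrho_A\Big)\tilde{\mathrm E}\,e^{-|\sum X_A|/2}\ge\Big(\prod_A\varrho_A\Big)\exp\Big(-\tfrac12\tilde{\mathrm E}\Big|\sum_AX_A\Big|\Big).\tag{5.7}$$
Since $\mathrm E_y(p_1-p_0)=0$, we have $\tilde{\mathrm E}\sinh(X_A/2)=0$. Together with $|x-2\sinh(x/2)|\le|x|^3\cosh(x/2)$ and (5.6), this gives
$$\sum_A|\tilde{\mathrm E}X_A|\le C\sum_A\mathrm E_y\big[(p_0+p_1)|X_A|^3\big]\le Ch_n^{2s}\ell\to0.$$
Similarly $\sum_A\tilde{\mathrm E}X_A^2\le C\ell$. The last factor in (5.7) is therefore at least $e^{-C\sqrt\ell}$, which proves (b).

*Proof of (c).* Extract the first $n'$ observations from a Poisson process with intensity factor $2n'$, and the others from a second process with factor $2n$. This fails with probability at most $Ce^{-cn'}$. In each cell, the two likelihood ratios to be compared satisfy (5.6), with $N_A$ the total count. They coincide unless $N_A\ge2$ and the first process has a point in the cell. Their squared Hellinger distance is thus at most $Ch_n^{4s}(n/k)(n'/k)$. Summing over the cells gives $C\ell n'/n$, which proves (c).

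*Proof in case (ii).* Consider vectors $w$ whose components have integral zero and which satisfy $\sum_q\int w_q^2/z_q^0=1$. By the Cauchy–Schwarz inequality, the maximum of $\int\Phi'(x,z^0)\cdot w$ over such vectors is $\sigma(z^0)$. Choose a smooth one that attains at least $(1-\varepsilon)\sigma(z^0)$. Put $w_{n,\tau}=(2\tau-1)tw$ with $t=(1-\varepsilon)\rho_n$.

Then (d) is immediate, and (a) follows from Taylor's formula. One observation from $y\pm tw$ is at squared Hellinger distance $O(t^2)$ from one drawn from $y$, which gives (c). For (b), apply (5.7) with observations in place of cells. Each has Hellinger affinity $1-\frac12t^2\sum_q\int w_q^2/y_q+O(t^3)$. Its log-likelihood ratio is $O(t)$, with tilted mean $O(t^3)$. Since $nt^2/2=(1-\varepsilon)^2\ell$, (b) follows for small $V$. The lemma is proved. ∎

*Combining infinitely many scales.* Let $O\subset\Sigma(s,M)$ be open and nonempty, and let $\varepsilon_0>0$. We claim that some $z\in O$ satisfies
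$$\limsup_n|T_n-D(z)|/\rho_n>\zeta_*(z)-\varepsilon_0\quad\text{a.s.}\tag{5.8}$$
By mollifying and mixing with the uniform density, we find a smooth $z^0\in O$ with $[z^0]_s<M$. If $\zeta_*(z^0)=0$, take $z=z^0$. Otherwise apply Lemma 3, with $\varepsilon$ and $V$ so small that $V\cap\Sigma(s,M)\subset O$ and $(1-4\varepsilon)\zeta_*(z^0)>\sup_V\zeta_*-\varepsilon_0$.

For this part of the proof let $n_i=\lceil\exp((i+i_0)^{1+\varepsilon})\rceil$, $i\geq 1$, with $i_0$ large. Draw independent fair bits $\tau_i$ and, given these, independent perturbations $w_i\sim w_{n_i,\tau_i}$. Put $z^i=z^0+w_1+\dots+w_i$ and $z=\lim z^i$. By (d), all these vectors lie in $V\cap\Sigma(s,M)$. Draw the observations from $z$.

Let $\mathcal G_i$ be generated by $(\tau_j,w_j)_{j\le i}$ and the first $n_i$ observations. Define
$$E_i=\big\{|T_{n_i}-\mu_{n_i,\tau_i}(z^{i-1})|\ge(1-4\varepsilon)\zeta_*(z^0)\rho_{n_i}\big\}\in\mathcal G_i.$$

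Fix $i\ge2$. Let $P$ be the joint law of $(\tau_j,w_j)_{j<i}$, $\tau_i$ and the first $n_i$ observations. Let $P'$ be their joint law when the first $n_{i-1}$ observations come from $z^{i-1}$ and the rest from $z^i$.

Let $d_j$ be the bound in (c) for $n=n_j$ and $n'=n_{j-1}$. Then $d_j\le C\exp(-cj^\varepsilon)$. For $j>i$ we have $n_i\le n_{j-1}$, so (c) shows that sampling from $z^{j-1}$ in place of $z^j$ changes the joint law by at most $d_j$. One more use of (c), at stage $i$, gives
$$\|P-P'\|_{\rm TV}\le\sum_{j\ge i}d_j=:d_i',\qquad\sum_id_i'<\infty.$$

Under $P'$, the pair $(\tau_i,w_i)$ is independent of $\mathcal G_{i-1}$. Guess $\tau_i$ by choosing the mean $\mu_{n_i,\tau}(z^{i-1})$ nearer to $T_{n_i}$. By (a), a wrong guess implies $E_i$. Hence (b) gives
$$P'(E_i\mid\mathcal G_{i-1})\ge\pi_i:=\tfrac12(\log n_i)^{-(1-\varepsilon)}.$$
Here $\sum_i\pi_i=\infty$, because $(1+\varepsilon)(1-\varepsilon)<1$.

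Let $A_i=\{P(E_i\mid\mathcal G_{i-1})<\pi_i\}$. Since $\pi_iP'(A_i)\le P'(E_i\cap A_i)$, we have
$$\mathrm E\big(\pi_i-P(E_i\mid\mathcal G_{i-1})\big)_+=\pi_iP(A_i)-P(E_i\cap A_i)\le2d_i'.$$
The right side is summable. Thus $\sum_iP(E_i\mid\mathcal G_{i-1})=\infty$ almost surely. By Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many $E_i$ occur.

By (a), Chebyshev's inequality and the Borel–Cantelli lemma, $D(z^j)-\mu_{n_j,\tau_j}(z^{j-1})=o(\rho_{n_j})$ almost surely. Then (a) also gives $D(z^j)-D(z^{j-1})=O(\rho_{n_j})$. Since $\sum_{j>i}\rho_{n_j}=o(\rho_{n_i})$, we conclude that
$$D(z)-\mu_{n_i,\tau_i}(z^{i-1})=o(\rho_{n_i})\quad\text{a.s.}$$
So $\limsup|T_n-D(z)|/\rho_n\ge(1-4\varepsilon)\zeta_*(z^0)$ almost surely under the joint law. By Fubini's theorem, (5.8) holds for almost every realization of $z$. This proves the claim.

*The category argument.* For integers $j\ge1$ and $n'\ge3$, let $O_{j,n'}$ be the set of $z\in\Sigma(s,M)$ such that
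$$\mathrm P_z\big(|T_n-D(z)|>(\zeta_*(z)-1/j)\rho_n\text{ for some }n\ge n'\big)>1-1/j.$$
This set is dense by (5.8). It is also open. Indeed, if the inequality holds at $z$, it holds with $n$ restricted to a finite range and with a positive margin inside the event. The functionals $D$ and $\zeta_*$ are continuous, and the law of finitely many observations is continuous in total variation. On the dense $G_\delta$ set $\bigcap_{j,n'}O_{j,n'}$, the upper limit is almost surely at least $\zeta_*(z)$. ∎

### Proof of Theorem 3

We use Lepski's method [23] in the form of intersecting intervals [16]. Take $K_1=K_2=K_0$ and $b\equiv1$. Let $\widehat\Psi_n(t)$, $h_n(t)$ and $r_n(t)$ be the objects of Section 2 with $t$ in place of $s$.

Choose $B_n\to\infty$ so slowly that Lemma 1 holds with $B=B_n$, its $o(1)$ term still tends to zero, and $n^{-c}\le(\log n)^{-6}$. This choice depends only on $\Phi$ and $d$. Let $t$ range over the multiples of $1/\log n$ in $[1/B_n,d/4]$, and put
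$$I_t=\big[\widehat\Psi_n(t)\pm\hat C_t\,r_n(t)\big],\qquad\hat C_t=2\|\hat a\|_\infty+5\|K\|_2\|\hat a\hat v\|_2.$$
Set $I_t=\mathbb R$ if the pilot is not positive. Let $\hat t$ be the largest $t$ for which $\bigcap_{t'\le t}I_{t'}\ne\emptyset$, and let $\widetilde D_n$ be the point of that intersection nearest to $0$. We compute this at the times $n_i=\lceil\exp(i/\log i)\rceil$ and keep it constant in between.

Let $z\in\Sigma(s,M)$ and $s'=\min(s,d/4)$. By periodicity, $[z]_t$ is bounded over $0<t\le s'$. So for large $n$, Lemma 1 applies at all grid points $t\le s'$. At each of them, except with probability $C(\log n)^{-4}$, the event $\Omega_n$ occurs and
$$|U_n|\le\sqrt{8\ell\operatorname{Var}U_n}=(4+o(1))\|K\|_2\|av\|_2\,r_n(t),\qquad|R_n|\le r_n(t)/\log n.$$
These probabilities are summable over the grid and over the times $n_i$. The bounds therefore hold simultaneously over the grid for all large $n_i$, almost surely.

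We have $0\le Q_x(z)\le Ch_n(t)^{2s'}$ and $h_n(t)\le n^{-1/(2d)}$. Hence $Q_x(z)\le r_n(t)$ whenever $t\le s'-C_1/\log n$, for a suitable $C_1=C_1(z)$. Let $t^*$ be the largest such grid point. Then $D(z)+S_n\in I_t$ for all $t\le t^*$. It follows that $\hat t\ge t^*$ and $\widetilde D_n\in I_{t^*}$. Since $r_n(t^*)\le Cr_n(s')$,
$$\widetilde D_{n_i}-D(z)=S_{n_i}+O(r_{n_i}(s'))\quad\text{a.s.}$$

We have $n_0/n\to0$ and $n_{i+1}/n_i\to1$. So Strassen's functional law of the iterated logarithm gives, almost surely,
$$S_{n_i}=\frac1n\sum_{j\le n}\chi_j+o\big(\sqrt{\ell/n}\big),\qquad n_i\le n<n_{i+1}.$$
If $s<d/4$, this quantity is $o(r_n(s))$, and the first assertion follows. If $s\ge d/4$, then $r_n(s')=\ell^{1/4}n^{-1/2}=o(\sqrt{\ell/n})$, and the Hartman–Wintner law gives the second. ∎

### Proof of Corollary 1

Here $\phi''(t)=\alpha t^{\alpha-2}$, also for $\alpha=1$. In both cases (D.1) and (D.2) this gives $av^2=\frac\alpha2f^\alpha g^{1-\alpha}$. Moreover $1/v$ equals $1/f$ in the first case and $1/f+1/g$ in the second. Substituting in $\zeta$ gives (1.1).

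The map from $D^T_\alpha$ to $D^R_\alpha$ is a diffeomorphism of an open half-line onto $\mathbb R$. Its derivative at the true value is $1/\int f^\alpha g^{1-\alpha}$. Apply this map to the estimators for the upper bounds, and its inverse for the lower bounds. ∎

### Proof of Corollary 2

Part (i) restates Theorem 1.

For (ii), repeat the construction of Theorem 1 with the known $M$, so that $\theta=1$. For $n_i\le n<n_{i+1}$ and $i_j\le i<i_{j+1}$, take the interval with centre $D^*_{n_i}$ and half-length $(1+1/j)^3\zeta(\hat z,M)r_{n_i}$. Use $I_n=\mathbb R$ until $j\ge\max(B,M,1/M)$ and $2^{1-j}\le\delta$, and whenever the pilot is not positive. Coverage follows from (5.2) and (5.3). The length has the stated limit because $\hat z\to z$ almost surely along $(n_i)$.

For (iii), apply Theorem 2 to the midpoint of $I_n$, defined as $0$ when $I_n$ is empty or unbounded. ∎

### Proof of Corollary 3

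The upper bound is (5.2) with $\theta=1$, a smaller $\varepsilon$, and $B$ enlarged if necessary. Here we use that $\zeta(\hat z,M)/\zeta(z,M)\to1$ uniformly on $\Omega_n$.

For the lower bound, apply Lemma 3 at a smooth $z^0\in O$ with $[z^0]_s<M$. Take $y=z^0$ and a parameter $\varepsilon'<\min(\varepsilon/5,1/8)$, and let $\tau$ be a fair bit. By (a) and (b),
$$|T_n-\mu_{n,\tau}(z^0)|\ge(1-4\varepsilon')\zeta(z^0,M)r_n$$
with probability at least $\frac12e^{-(1-\varepsilon')\ell}$. The vector $z=z^0+w_{n,\tau}$ lies in $O$ for large $n$, and $\zeta(z,M)\to\zeta(z^0,M)$ uniformly. By (a), $D(z)-\mu_{n,\tau}(z^0)=o(r_n)$ except with probability $n^{-c}$. Since $\frac12e^{-(1-\varepsilon')\ell}-n^{-c}>e^{-\ell}=\delta_n$ for large $n$, the claim follows. ∎
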